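\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\allowdisplaybreaks

\begin{document}

\title{Optimality of Myopic Policy without Reward Separation for Multi-State Restless Bandits with Imperfect Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the scheduling of $N$ restless projects that follow the same multi-state hidden Markov model. Wang (2016) gave conditions for the optimality of the myopic policy. One of them requires the rewards of consecutive states to be well separated, and he conjectured that it can be dropped. We first prove his theorem under a weaker separation condition. We then remove the condition entirely for projects that start in equilibrium and whose information states drift downward after a good observation. Once $N$ exceeds an explicit threshold determined by the transition matrix, the myopic policy is exactly optimal for every nondecreasing reward, every discount factor and every horizon. Finally, we show that the conjecture as stated is false: neither the equilibrium start nor the drift condition can be omitted.
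\end{abstract}

\section{Introduction}

A scheduler has $N$ independent projects, which follow the same $X$-state Markov chain whether or not they are worked on. In each slot it works on one project, earns a reward determined by the state of that project, and receives a noisy observation. This is a restless multiarmed bandit (RMAB)~\cite{Whittle}. An index rule is optimal when idle projects are frozen~\cite{Gittins}, but the restless problem is PSPACE-hard in general~\cite{PT}. Partial observation adds a further obstacle when $X\ge3$, since information states are then only partially ordered.

One line of research on the RMAB seeks policies with approximation guarantees~\cite{Guha}. A second line, to which this paper belongs, identifies models in which the myopic policy is exactly optimal. See~\cite{NinoMora} for a recent survey.

For \emph{two-state} projects, Zhao \emph{et al.}~\cite{Zhao} showed that the myopic policy is a round robin and proved it optimal for $N=2$. Ahmad \emph{et al.}~\cite{Ahmad} proved optimality for all $N$ under positive correlation. With sufficiently small sensing errors, optimality was proved in~\cite{LZK} for $N=2$ and in~\cite[Theorem 5.1]{LWZ} for any number of positively correlated projects.

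For \emph{multi-state} projects with frozen idle states, Krishnamurthy and Wahlberg~\cite{KW} showed that, under total positivity, it is optimal to choose the best project in likelihood ratio order. In the restless case with perfect observation, Ouyang and Teneketzis~\cite{OT} proved optimality under a condition (A4) that separates the rewards of consecutive states. Multiple plays are treated in~\cite{WCYZ,WCY}. Wang~\cite{Wang} considered imperfect observation under another separation condition, his Assumption 1.5, and conjectured that this condition is unnecessary. It is expressed through the eigendecomposition of the transition matrix, an approach also taken in~\cite{WYCZW}. We have not had access to the full text of~\cite{WYCZW}, and our comparisons are with~\cite{Wang} and~\cite{OT}.

\subsection{Contribution of the Paper}

Assumption 1.5 asks the immediate gain from a better state to exceed all of its discounted future effect. It therefore fails for slowly mixing chains when the discount factor is near one. Our results are as follows.

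\begin{itemize}
\item Theorem~\ref{th:weak} strengthens Theorem 1 of~\cite{Wang} for every $N$. Each future term in Assumption 1.5 is multiplied by the probability that an unfavorable observation has already occurred.
\item Theorem~\ref{th:main}, the main result, needs no reward separation. For a positive transition matrix, an equilibrium start, a drift condition and $N$ above an explicit threshold, the myopic policy is exactly optimal for all nondecreasing rewards, discount factors and horizons.
\item Theorem~\ref{th:false} disproves the conjecture of~\cite{Wang}. Under its Assumptions 1.1--1.4, the myopic policy can earn an arbitrarily small fraction of the optimal reward.
\end{itemize}

We use several earlier ideas: the multilinear auxiliary value function and adjacent exchanges of~\cite{Ahmad,OT,Wang}, Lovejoy's monotonicity argument~\cite{Lovejoy}, and the many-project limit, studied for two states in~\cite{Zhao}. The new step is to show that the error of this limit, uniformly in the horizon, and the loss from delaying a better project are both proportional to the distance between the information states being compared. This turns an asymptotic comparison into exact optimality.

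\subsection{Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:opt} contains the three theorems. Section~\ref{sec:ext} treats small $N$, arbitrary initial states and perfect observation, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

There are $N\ge2$ independent projects with states $1,\dots,X$ and common transition matrix $A=(a_{ij})$. Scheduling a project in state $i$ in slot $t=0,1,\dots$ earns $\beta^tR_i$, where $0\le\beta\le1$. All projects then make a transition. If the scheduled project moves to $j$, the observation $m\in\{1,\dots,Y\}$ is received with probability $b_{jm}$. The matrix $B=(b_{jm})$ has no zero column.

The aim is to maximize the expected reward over $h$ slots. The horizon $h=\infty$ is allowed when $\beta<1$. Our optimality proofs take $h$ finite, and the infinite case follows by letting $h\to\infty$.

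Throughout, $R$ is nondecreasing, as is implicit in~\cite{Wang}. Leaving aside constant rewards, we normalize
\[
0=R_1\le R_2\le\dots\le R_X=1.
\]

\subsection{Information state}

Let $\Pi(X)$ be the set of probability column vectors, $e_i$ the unit vectors, and $E$ the identity matrix. A prime denotes transposition. Put
\[
P=A',\qquad A_i=Pe_i,\qquad B(m)=\operatorname{diag}(b_{1m},\dots,b_{Xm}),\qquad M_m=B(m)P .
\]
The information state of a project is the conditional law $x$ of its current state. If the project is idle, $x$ becomes $Px$. If it is scheduled, the observation is $m$ with probability $d(x,m)=\one'M_mx$, and $x$ becomes $T(x,m)=M_mx/d(x,m)$. Statements about $T(x,m)$ refer only to the case $d(x,m)>0$. The optimal values satisfy $V_0=0$ and
\[
V_h(x^{(1)},\dots,x^{(N)})=\max_n\Big\{R'x^{(n)}+\beta\sum_m d(x^{(n)},m)\,
V_{h-1}\big(Px^{(1)},\dots,T(x^{(n)},m),\dots,Px^{(N)}\big)\Big\}.
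\]

\subsection{Myopic Policy}

\begin{definition}[Stochastic orders~\cite{MS}]
For nonzero nonnegative vectors, $x\ge_r w$ means that $x(i)w(j)\ge x(j)w(i)$ whenever $i>j$. The \emph{tails} of a vector $v$ are $v[a]=\sum_{i\ge a}v(i)$ for $2\le a\le X$. For a zero-sum vector, $v\ge_s0$ means that all its tails are nonnegative.
\end{definition}

The likelihood ratio order $\ge_r$ is a closed partial order on $\Pi(X)$. We write $[A_1,A_X]$ for $\{x\in\Pi(X):A_1\le_r x\le_r A_X\}$, and $\|v\|=\frac12\sum_i|v(i)|$.

The number $R'v=\sum_a(R_a-R_{a-1})v[a]$ is a convex combination of tails, so $|R'v|\le\|v\|$ for zero-sum $v$. If $x\ge_r w$ in $\Pi(X)$, then $x-w$ changes sign at most once, and
\begin{equation}\label{eq:tv}
x-w\ge_s0,\qquad \|x-w\|=\max_a\,(x-w)[a].
\end{equation}

\begin{definition}[Myopic policy]
A project is a \emph{leader} if its information state is $\ge_r$ those of all other projects. The myopic policy schedules a project maximizing $R'x^{(n)}$, and chooses a leader if there is one.
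\end{definition}

The policy of~\cite{Wang} schedules a leader in every slot, so it is defined as long as a leader exists.

\section{Optimality}\label{sec:opt}

We first approximate the value of the round robin policy. We then state the assumptions, derive the order properties of the information states, and prove the optimality theorems.

When all entries of $A$ are positive, written $A>0$, let $\pi$ be the stationary law and put
\[
\alpha=\min_{i,j}a_{ij},\qquad \rho=\max_{i,j}\|A_i-A_j\|\le1-2\alpha,\qquad
\varepsilon=\frac{4(N+1)\rho^{N-1}}{(1-\rho)^2},\qquad L=\frac2{1-\rho}.
\]
We use $0^0=1$. For zero-sum $v$ we have $\|Pv\|\le\rho\|v\|$. For $x\in\Pi(X)$, all entries of $Px$ are at least $\alpha$, and $\|P^kx-\pi\|\le\rho^k$. The system \emph{starts in equilibrium} if every initial information state is $\pi$.

\subsection{Value Function and its Properties}

Fix $K\in\{2,\dots,Y\}$. The \emph{round robin} keeps the projects in a list and schedules the first. It moves that project to the end of the list exactly when the observation is less than $K$. Put $G=\sum_{m\ge K}M_m$ and $F=P-G$. Define the auxiliary value function by $W_0=0$ and
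\begin{equation}\label{eq:W}
W_h(x_1,\dots,x_N)=R'x_1\prod_{n\ge2}\one'x_n+\beta W_{h-1}(Gx_1,Px_2,\dots,Px_N)+\beta W_{h-1}(Px_2,\dots,Px_N,Fx_1).
\end{equation}
It is linear in each $x_n\in\mathbb R^X$. On probability vectors it is the expected reward of the round robin.

Let $\tau$ be the first slot in which the project initially in position $n$ is scheduled, with $\tau=h$ if there is no such slot. For probability vectors,
\begin{equation}\label{eq:wait}
W_h(x_1,\dots,x_N)=c+\EE\big[\beta^\tau W_{h-\tau}(P^\tau x_n,\dots,P^\tau x_N,\xi_1,\dots,\xi_{n-1})\big].
\end{equation}
Here $c$ is the expected reward before $\tau$, and the $\xi_j$ are the information states at $\tau$ of the first $n-1$ projects. Neither $c$ nor the law of $(\tau,\xi)$ depends on $x_n,\dots,x_N$. By linearity, \eqref{eq:wait} holds with $c=0$ if $x_n$ is replaced by a zero-sum vector.

Now let $A>0$. Call an entry $x\in\Pi(X)$ in position $l\ge2$ \emph{admissible} if $\|x-\pi\|\le\rho^{N-l}$. Every probability vector is admissible in position $1$. On the event $\tau<h$ we have $\tau\ge n-1$, and project $j<n$ has been idle for at least $n-1-j$ slots. Hence, on the right of \eqref{eq:wait}, each $\xi_j$ is admissible, and $P^\tau x_l$ is admissible if $x_l$ was.

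If every abandoned project were replaced by a new one with law $\pi$, the law of the scheduled state would evolve by the matrix $C=G+\pi\one'F$. Define
\[
U_h(v)=\sum_{t=0}^{h-1}\beta^tR'C^tv .
\]
With $D=\sum_{m\ge K}B(m)$ we have $C=(D+\pi\one'(E-D))P$, and the first factor is column-stochastic. Thus, for zero-sum $v$,
\begin{equation}\label{eq:C}
\|Cv\|\le\rho\|v\|,\qquad |U_h(v)|\le\|v\|/(1-\rho).
\end{equation}

\begin{lemma}\label{lem:approx}
Let $A>0$ and $\varepsilon\le1$. Let the list $\mathbf z$ have a zero-sum vector $v$ in position $n$ and admissible entries elsewhere. Then, for every $h$,
\begin{enumerate}
\item $|W_h(\mathbf z)-U_h(v)|\le\varepsilon\|v\|$ if $n=1$;
\item $|W_h(\mathbf z)|\le L\rho^{n-1}\|v\|$ for every $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:approx}.
\end{proof}

\subsection{Assumptions}

We first recall the hypotheses of~\cite[Theorem 1]{Wang}. The fifth is written in the series form given by Proposition 7 of that paper.

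\begin{assumption}[\cite{Wang}]\label{as:1}\leavevmode
\begin{enumerate}
\item $A_1\le_r\dots\le_r A_X$.
\item The columns of $B$ are nondecreasing in the order $\le_r$.
\item For some $K\in\{2,\dots,Y\}$, $T(A_1,K)\ge_r PA_1$ and $T(A_X,K-1)\le_r PA_1$.
\item $A_1\le_r x_0^{(1)}\le_r\dots\le_r x_0^{(N)}\le_r A_X$.
\item $R'v\ge\sum_{t\ge1}\beta^tR'P^tv$ for $v=e_{i+1}-e_i$, $1\le i<X$.
\end{enumerate}
\end{assumption}

Assumptions 1.1 and 1.2 say that $A$ and $B$ are totally positive of order two (TP2). \emph{They are in force from now on.} The main theorem uses the following assumption, which involves neither $R$ nor $\beta$.

\begin{assumption}\label{as:2}
There are $K\in\{2,\dots,Y\}$ and a set $\cS$ with $[A_1,A_X]\subseteq\cS\subseteq\Pi(X)$, closed under all the maps $T(\cdot,m)$, such that:
\begin{enumerate}
\item $A>0$;
\item $T(x,m)\le_r Pz$ for all $x,z\in\cS$ and $m<K$;
\item $PT(x,m)\le_r T(x,m)$ for all $x\in\cS$ and $m\ge K$.
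\end{enumerate}
\end{assumption}

\begin{remark}
The ordering arguments of~\cite{Wang} are carried out on $[A_1,A_X]$. For that choice of $\cS$, Assumption 2.2 is the second inequality of Assumption 1.3. Assumption 2.3 is the drift condition: a project left idle after a good observation gets worse. Taking $\cS=\Pi(X)$ and using Proposition~\ref{pr:order} below, Assumption~\ref{as:2} follows from the closed-form conditions
\begin{equation}\label{eq:closed}
A>0,\qquad T(e_X,K-1)\le_r A_1,\qquad T(e_1,K)\ge_r A_X .
\end{equation}
\end{remark}

\subsection{Properties}

The propositions of this subsection are proved in Appendix~\ref{ap:prop}. The first is standard~\cite{Lovejoy,Wang}.

\begin{proposition}\label{pr:order}
If $w\le_r x$ in $\Pi(X)$, then $A_1\le_r Pw\le_r Px\le_r A_X$, and $T(w,m)\le_r T(x,m')$ for $m\le m'$. Observations $m\sim d(w,\cdot)$ and $m'\sim d(x,\cdot)$ can be coupled so that $m\le m'$.
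\end{proposition}

Call an observation $m$ \emph{favorable} if $b_{im}$ is nondecreasing in $i$. In that case $T(x,m)\ge_r Px$ for all $x$. By Assumption 1.2, any observation larger than a favorable one is favorable. If $A>0$, the first inequality of Assumption 1.3 says exactly that $K$ is favorable.

\begin{proposition}\label{pr:rr}
Suppose that Assumptions 1.4 and 2.2 hold and that $K$ is favorable. Then the round robin, started from the list in decreasing order, always schedules a leader.
\end{proposition}

Under Assumption~\ref{as:2}, call $x\in\cS$ \emph{high} if $Px\le_r x$. Call $P^kT(x,m)$, with $x\in\cS$ and $m<K$, \emph{low of age $k$}. Call $\pi$ low of age $\infty$. The age is a label carried with the vector, and applying $P$ increases it by one.

\begin{proposition}\label{pr:age}
Under Assumption~\ref{as:2}, if $x,w$ are low and $x$ has the greater age, then $w\le_r x\le_r\pi$. If $x$ is high, then $P^kx$ is high and $\pi\le_r P^kx\le_r x$ for all $k\ge0$.
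\end{proposition}

Let $\cK$ be the convex cone of zero-sum vectors $v$ such that $R'C^tv\ge0$ for all $t\ge0$. For $v\in\cK$, the sequence $U_h(v)$ is nonnegative and nondecreasing in $h$.

\begin{proposition}\label{pr:cone}
Under Assumption~\ref{as:2}, the cone $\cK$ contains $x-w$ whenever $x,w\in\cS$ and $x\ge_r w$. It also contains $Pv$ whenever $v\ge_s0$.
\end{proposition}

\begin{proposition}\label{pr:tail}
Let $x\in\Pi(X)$ be positive, and let $v$ be zero-sum with $v(i)/x(i)$ nondecreasing in $i$.
\begin{enumerate}
\item Every tail of $v$ is at least $\|v\|\min_i x(i)$.
\item Suppose that $A>0$, $\min_i x(i)\ge\alpha$ and $\|x-\pi\|\le\alpha^2/4$. Then every tail of $v-P^kv$ is at least $\alpha^2\|v\|/2$, for all $k\ge1$.
\end{enumerate}
\end{proposition}

Part 2 takes the place of reward separation. Near equilibrium, a likelihood ratio advantage decays in every tail, and hence for every nondecreasing reward.

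Part 1 shows that tie-breaking is immaterial when $A>0$ and Assumption 1.4 holds. At any time, all information states but at most one are then positive. Thus a project with the same immediate reward as a leader has the same information state.

\subsection{Analysis of Optimality}

We begin with a version, for the optimal value function, of the bounds in~\cite[Lemma 2]{Wang}.

\begin{lemma}\label{lem:V}
If $w\le_r x$, then for any information states $\mathbf z$ of the other projects,
\[
0\le V_h(x,\mathbf z)-V_h(w,\mathbf z)\le\sum_{t=0}^{h-1}\beta^tR'P^t(x-w).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:bounds}.
\end{proof}

Let $\Gamma$ be the sum of the matrices $M_m$ over favorable $m$, and put $\gamma_t=\one'\Gamma^tA_1$. This is the probability of $t$ consecutive favorable observations from the information state $A_1$.

\begin{theorem}\label{th:weak}
Suppose that Assumptions 1.1 and 1.2 hold and that
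\begin{equation}\label{eq:weak}
R'v\ge\sum_{t=1}^{h-1}(1-\gamma_t)\beta^tR'P^tv\qquad\text{for }v=e_{i+1}-e_i,\ 1\le i<X .
\end{equation}
With at most $h$ slots left, it is optimal to schedule any leader whose information state is $\ge_r A_1$. In particular, under Assumption 1.4, the myopic policy of~\cite{Wang} is optimal whenever it is defined.
\end{theorem}

\begin{proof}
We use induction on the number $k$ of remaining slots. The case $k=1$ is clear. Let project 1 be such a leader, with information state $x$. Let project 2 be any other project, with information state $w$, and put $v=x-w$. Write $J(a,b)$ for the optimal reward when projects 1 and 2 have information states $a$ and $b$ and project 1 must be scheduled first. By symmetry, we have to show that $J(x,w)\ge J(w,x)$.

The coupling of Proposition~\ref{pr:order} and the lower bound of Lemma~\ref{lem:V} give
\begin{equation}\label{eq:J1}
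J(x,x)-J(w,x)\ge R'v .
\end{equation}

In both $J(x,x)$ and $J(x,w)$, project 1 is a leader. It remains a leader, with information state $\ge_r A_1$, while its observations are favorable. By induction, it is optimal in both problems to schedule it until its first unfavorable observation. Let this be its $\sigma$-th observation. The two problems have the same rewards before slot $\sigma$. At that slot they differ only in project 2, whose information states are $P^\sigma x\ge_r P^\sigma w$. The upper bound of Lemma~\ref{lem:V} gives
\begin{equation}\label{eq:J2}
J(x,x)-J(x,w)\le\sum_{t=1}^{k-1}\Pr(\sigma\le t)\,\beta^tR'P^tv .
\end{equation}

Since $x\ge_r A_1$, repeated use of the coupling gives $\Pr(\sigma\le t)\le1-\gamma_t$. Also $R'P^tv\ge0$, and $v=\sum_av[a](e_a-e_{a-1})$ with all $v[a]\ge0$. By \eqref{eq:weak}, the right side of \eqref{eq:J2} is at most $R'v$. Comparison with \eqref{eq:J1} completes the induction.

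For the last assertion, some information state is $\ge_r A_1$ in every slot. This holds in slot $0$ by Assumption 1.4, and later because some project has just been idle. Hence every leader has information state $\ge_r A_1$.
\end{proof}

We now drop \eqref{eq:weak} and assume instead that
\begin{equation}\label{eq:N}
24(N+1)\rho^{N-2}\le\alpha^2(1-\rho)^2 .
\end{equation}
This holds for all $N\ge N_0(A)$, where $N_0(A)=O\big((1-\rho)^{-1}\log(1/\alpha)\big)$. It implies
\begin{equation}\label{eq:cons}
N\ge3,\qquad \rho^{N-2}\le\alpha^2/4,\qquad 3\varepsilon\le\alpha^2/2 .
\end{equation}

\begin{lemma}\label{lem:delay}
Suppose that Assumption~\ref{as:2} and \eqref{eq:N} hold, and that one of the following holds:
\begin{itemize}
\item[(C1)] $v=x-\pi$, where $x$ is high;
\item[(C2)] $v=x-w$, where $x$ is low of age at least $N-1$ and $w$ is low of smaller age than $x$.
\end{itemize}
Then $U_h(v)-\beta^kU_{h-k}(P^kv)\ge2\varepsilon\|v\|$ for $1\le k\le h$.
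\end{lemma}
\begin{proof}
See Appendix~\ref{ap:bounds}.
\end{proof}

\begin{remark}
Postponing the advantage $v$ by $k$ slots thus costs at least twice the error allowed by Lemma~\ref{lem:approx}, however small $v$ is.
\end{remark}

A \emph{queue} is a list $\mathbf q=(q_1,\dots,q_N)$ of low states whose ages are nonincreasing and whose finite ages are distinct. The age of $q_n$ is at least $N-n$, so all entries are admissible. Write $\mathbf q^{-n}$ for the list with $q_n$ deleted.

\begin{lemma}\label{lem:exchange}
Under Assumption~\ref{as:2} and \eqref{eq:N}, every queue satisfies $W_h(q_n,\mathbf q^{-n})\le W_h(\mathbf q)$ for all $n$ and $h$.
\end{lemma}

\begin{proof}
Let $h\ge1$. Take $x,w,v$ as in (C2), and let $\mathbf z$ be admissible in positions $3,\dots,N$. Note that $x$ is admissible in position 2. By multilinearity, \eqref{eq:wait} for position 2, and Lemmas~\ref{lem:approx} and~\ref{lem:delay},
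\begin{align}
W_h(x,w,\mathbf z)-W_h(w,x,\mathbf z)&=W_h(v,x,\mathbf z)-W_h(x,v,\mathbf z)\nonumber\\
&\ge\EE\big[U_h(v)-\beta^\tau U_{h-\tau}(P^\tau v)\big]-2\varepsilon\|v\|\ \ge\ 0.\label{eq:front}
\end{align}

Now move $q_n$ to the front of the queue by adjacent exchanges. Consider the exchange with $q_j$, in positions $j$ and $j+1$. The other entries are in their original positions or one place further back, so they are admissible. If $q_n$ has infinite age, then $q_j=q_n=\pi$ and nothing changes.

Otherwise apply \eqref{eq:wait} for position $j$ to both lists. The value before the exchange minus the value after it is
\[
\EE\Big[\beta^\tau\big(W_{h-\tau}(P^\tau q_j,P^\tau q_n,\mathbf z)-W_{h-\tau}(P^\tau q_n,P^\tau q_j,\mathbf z)\big)\Big],
\]
where the random list $\mathbf z$ is admissible on the event $\tau<h$. On that event $P^\tau q_j$ has age at least $(N-j)+(j-1)=N-1$, and it is older than $P^\tau q_n$. By \eqref{eq:front}, no exchange increases the value.
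\end{proof}

\begin{theorem}\label{th:main}
Suppose that Assumptions 1.1, 1.2 and~\ref{as:2} hold, that $N$ satisfies \eqref{eq:N}, and that the system starts in equilibrium. Then the myopic policy is the round robin, and it is optimal for every nondecreasing $R$, every $\beta\in[0,1]$ and every horizon.
\end{theorem}

\begin{proof}
Under any policy, label a project high if its latest observation was at least $K$, and low otherwise. A project that has never been scheduled is low of age $\infty$. By Assumption 2.3 and Proposition~\ref{pr:age}, its information state is high or low accordingly. The finite ages are distinct, since only one project is observed in each slot.

Under the round robin, only the first project can be high, and the low projects are listed by decreasing age. By Proposition~\ref{pr:age}, the first project is a leader. So the round robin is myopic; this part of the argument does not use \eqref{eq:N}.

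Other policies can create several high projects, and we construct an upper bound that covers them. After any history, replace the information state of each high project by $\pi$, with age $\infty$, and sort by age. This gives a queue $\mathbf q$. Define
\[
\overline V_h=W_h(\mathbf q)+\sum_{l\ \mathrm{high}}W_h\big(x^{(l)}-\pi,\mathbf q^{-1}\big).
\]
Number the projects by their positions in $\mathbf q$. We claim that, if any project $n$ is scheduled, then
\begin{equation}\label{eq:super}
R'x^{(n)}+\beta\,\EE\overline V_{h-1}\le\overline V_h ,
\end{equation}
where $\overline V_{h-1}$ is evaluated after the observation $m$.

Let $\tilde{\mathbf q}$ be the next queue. If $m<K$, then $\tilde{\mathbf q}=(P\mathbf q^{-n},T(x^{(n)},m))$. If $m\ge K$, then $\tilde{\mathbf q}=(\pi,P\mathbf q^{-n})$ and project $n$ is high. In that case its term in $\overline V_{h-1}$ and the term $W_{h-1}(\tilde{\mathbf q})$ add up to $W_{h-1}(T(x^{(n)},m),P\mathbf q^{-n})$. By \eqref{eq:W}, the left side of \eqref{eq:super} therefore equals
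\begin{equation}\label{eq:lhs}
W_h(x^{(n)},\mathbf q^{-n})+\sum_{l\ne n,\ l\ \mathrm{high}}\beta\,\EE\, W_{h-1}\big(P(x^{(l)}-\pi),\tilde{\mathbf q}^{-1}\big).
\end{equation}

For a high project $l\ne n$, put $v=x^{(l)}-\pi$. Lemma~\ref{lem:approx} and case (C1) of Lemma~\ref{lem:delay} give
\[
\beta W_{h-1}(Pv,\tilde{\mathbf q}^{-1})\le\beta U_{h-1}(Pv)+\varepsilon\|v\|\le U_h(v)-\varepsilon\|v\|\le W_h(v,\mathbf q^{-1}).
\]
It remains to bound the first term of \eqref{eq:lhs}. If $n$ is low, it is at most $W_h(\mathbf q)$ by Lemma~\ref{lem:exchange}. If $n$ is high, then $q_1=\dots=q_n=\pi$, and the term equals $W_h(\mathbf q)+W_h(x^{(n)}-\pi,\mathbf q^{-1})$. This proves \eqref{eq:super}.

Since $\overline V_0=0$, iterating \eqref{eq:super} shows that no policy earns more than the initial value of $\overline V_h$. That value is $W_h(\pi,\dots,\pi)$, which the round robin attains.
\end{proof}

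\subsection{Discussion}

\subsubsection{Comparison}
Assumption 1.5 implies \eqref{eq:weak}, so Theorem~\ref{th:weak} contains Theorem 1 of~\cite{Wang}. The role of Assumption 1.3 there is to keep the information states ordered, as in Proposition~\ref{pr:rr}.

To see the gain, suppose that $AR-\lambda R$ is a constant vector, and put $\theta=\beta\lambda<1$. Assumption 1.5 then says that $\theta\le1/2$. If a favorable observation has probability at least $\gamma$ in every state, then \eqref{eq:weak} holds as soon as
\[
(1-\gamma)\theta\le(1-\theta)(1-\gamma\theta).
\]
This allows $\theta$ to approach $1$ as $\gamma$ approaches $1$.

Theorem~\ref{th:main} has additional hypotheses, but it covers models in which no nonconstant reward satisfies Assumption 1.5. For example, let
\[
A=\begin{pmatrix}0.8&0.1&0.1\\0.2&0.398&0.402\\0.15&0.42&0.43\end{pmatrix},\qquad
B=\begin{pmatrix}0.96&0.04\\0.04&0.96\\0.01&0.99\end{pmatrix}.
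\]
Both matrices are TP2, and \eqref{eq:closed} holds with $K=2$. Here $\alpha=0.1$ and $\rho=0.65$, so Theorem~\ref{th:main} applies for all $N\ge34$.

On the other hand, $v=(-2,1,1)'$ has tails $(2,1)$, and $Pv$ has tails $(1.25,0.632)$. Hence $R'P^tv\ge0.625^tR'v>0$. Assumption 1.5 therefore fails for every nonconstant nondecreasing $R$ when $\beta>0.8$.

\subsubsection{Necessity of the conditions}
The conjecture in~\cite[Section III-E]{Wang} is that Assumptions 1.1--1.4 suffice for optimality. Each part of the next theorem disproves it.

\begin{theorem}\label{th:false}
There are models with $X=3$, $Y=2$ and $A>0$ that satisfy Assumptions 1.1--1.3 and have the following properties.
\begin{enumerate}
\item Let $\beta\in(0,1]$, $h\ge2$ and $c\in[0,1)$. The model can be chosen to satisfy Assumption~\ref{as:2}, and Assumption 1.5 with its right side multiplied by $c$. Yet for every $N\ge2$, the myopic policy is not optimal from some initial states satisfying Assumption 1.4.
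\item Let $\kappa>0$ and $\beta=1$. The model can be chosen to satisfy Assumptions 2.1 and 2.2, with a finite horizon $h$ such that the following holds. For every $N\ge h$, starting in equilibrium, the myopic policy earns at most $\kappa h$ and another policy earns at least $(1-\kappa)h$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:false}.
\end{proof}

By part 1, the equilibrium start in Theorem~\ref{th:main} cannot be replaced by Assumption 1.4. Nor can the weights $1-\gamma_t$ in Theorem~\ref{th:weak} be replaced by a universal constant below one. By part 2, Assumption 2.3 cannot be omitted. We do not know whether \eqref{eq:N} is needed.

\section{Optimality Extension}\label{sec:ext}

We extend Theorem~\ref{th:main} to any number of projects, to any initial states, and to observations made before the transition.

\subsection{Any Number of Projects}

\begin{corollary}
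Under Assumption~\ref{as:2}, for every $N\ge2$, the myopic policy started in equilibrium is optimal if $h\le N$. For $h>N$, it loses at most
\[
\frac{\rho^{N-1}}{1-\rho}\sum_{t=N}^{h-1}\beta^t .
\]
\end{corollary}
\begin{proof}
Let $\mu_t$ be the law of the scheduled state under the round robin. A project that reaches the front in slot $t$ has information state $\pi$ if $t<N$, and within $\rho^{N-1}$ of $\pi$ in any case. So $\|\mu_t-C\mu_{t-1}\|$ is zero for $1\le t<N$ and is always at most $\rho^{N-1}$. By \eqref{eq:C}, $\|\mu_t-C^t\pi\|$ is zero for $t<N$ and is always at most $\rho^{N-1}/(1-\rho)$.

Adding projects cannot lower the optimal value. With at least $\max\{h,N_0(A)\}$ projects, that value is $U_h(\pi)$, by Theorem~\ref{th:main} and the preceding paragraph. The loss is therefore at most $\sum_{t<h}\beta^tR'(C^t\pi-\mu_t)$, which gives the claim.
\end{proof}

\subsection{Any Initial States}

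\begin{corollary}
Under Assumption~\ref{as:2} and \eqref{eq:N}, the round robin loses at most $(2N+8)/(1-\rho)$, for all initial states, all $\beta\in[0,1]$ and all $h$. Hence it maximizes the long-run average expected reward. It is the myopic policy if Assumption 1.4 holds, $K$ is favorable and the initial list is in decreasing order.
\end{corollary}
\begin{proof}
Let $\boldsymbol\pi=(\pi,\dots,\pi)$. By Lemma~\ref{lem:V} and Theorem~\ref{th:main},
\[
V_h(\mathbf x)\le V_h(e_X,\dots,e_X)\le W_h(\boldsymbol\pi)+N/(1-\rho).
\]
After $N$ slots of the round robin, the project in position $l\ge2$ has been idle for at least $N-l$ slots. So the list is then admissible, whatever the initial states.

For an admissible list $\mathbf z$, changing one entry at a time and using Lemma~\ref{lem:approx} gives
\[
|W_k(\mathbf z)-W_k(\boldsymbol\pi)|\le L(1+N\rho^{N-1})\le2L .
\]
Treating the first $N$ slots separately, we get $W_h(\boldsymbol\pi)-W_h(\mathbf x)\le N+4L$. Adding the two bounds proves the first claim. The second follows by taking $\beta=1$ and dividing by $h$. The last is Proposition~\ref{pr:rr}.
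\end{proof}

\subsection{Observation before the Transition}

Suppose that the observation concerns the current state, so that $M_m=PB(m)$. The proofs of Theorems~\ref{th:weak} and~\ref{th:main} and of the corollaries use the form of $M_m$ in only three places: Proposition~\ref{pr:order}, the inequality $T(x,m)\ge_r Px$ for favorable $m$, and \eqref{eq:C}. The first two hold by the same arguments, with the Bayes step and the transition in the opposite order. The third holds because now $C=P(D+\pi\one'(E-D))$. These results therefore remain valid, and $\cS=[A_1,A_X]$ is automatically closed under the filter.

The case $B=E$ is the model of~\cite{OT}. Assumption~\ref{as:2} then reads
\[
A>0,\qquad A_{K-1}\le_r PA_1,\qquad PA_m\le_r A_m\quad(m\ge K).
\]
The two order conditions follow from $A_{K-1}\le_r PA_1$ and $PA_X\le_r A_K$, which is the likelihood ratio form of condition (A3) of~\cite{OT}. For such positive TP2 chains, started in equilibrium and with $N$ satisfying \eqref{eq:N}, the reward condition (A4) of~\cite{OT} can thus be replaced by monotonicity of $R$.

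\section{Conclusion}\label{sec:con}

The reward separation condition of~\cite{Wang} cannot simply be deleted, but it can be weakened for every number of projects. Under Assumption~\ref{as:2}, with an equilibrium start and $N$ satisfying \eqref{eq:N}, it is not needed at all. Whether the last statement holds for every $N\ge2$ at horizons longer than $N$ remains open.

\appendices

\section{Proof of Lemma~\ref{lem:approx}}\label{ap:approx}

Both parts are trivial for $h=0$. Suppose that part 1 holds for all horizons up to $h$. By \eqref{eq:C} and $\varepsilon\le1$, part 2 holds for $n=1$ and these horizons. It then holds for every $n$ by \eqref{eq:wait}, because $\|P^\tau v\|\le\rho^{n-1}\|v\|$ on the event $\tau<h$. It remains to prove part 1 for $h+1$.

Write $\mathbf z=(v,\mathbf y)$ and $g=\one'Gv=-\one'Fv$. Then $|g|\le\|v\|$, and
\[
Gv=Cv+g\pi,\qquad Fv=(Pv-Cv)-g\pi .
\]
Substituting in \eqref{eq:W} gives
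\[
W_{h+1}(v,\mathbf y)=R'v+\beta W_h(Cv,P\mathbf y)+\beta W_h(P\mathbf y,Pv-Cv)+\beta g\big[W_h(\pi,P\mathbf y)-W_h(P\mathbf y,\pi)\big].
\]
The entries of $P\mathbf y$ are admissible in both of the placements that occur here.

By induction, the first two terms together differ from $U_{h+1}(v)=R'v+\beta U_h(Cv)$ by at most $\varepsilon\rho\|v\|$. By part 2, the third term is at most $2L\rho^N\|v\|$ in absolute value.

In each of the lists $(\pi,P\mathbf y)$ and $(P\mathbf y,\pi)$, the $n$-th entry is within $\rho^{N-n}$ of $\pi$, for all $1\le n\le N$. Pass from one list to the other by changing one entry at a time. By part 2, the absolute value of the bracket is at most
\[
\sum_{n=1}^NL\rho^{n-1}\cdot2\rho^{N-n}=2NL\rho^{N-1}.
\]
The total error is at most $\big(\varepsilon\rho+2(N+1)L\rho^{N-1}\big)\|v\|=\varepsilon\|v\|$. \qed

\section{Proof of Propositions~\ref{pr:order}--\ref{pr:tail}}\label{ap:prop}

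\subsection{Proof of Proposition~\ref{pr:order}}
For $i>j$,
\[
(Px)(i)(Pw)(j)-(Px)(j)(Pw)(i)=\sum_{k>l}(a_{ki}a_{lj}-a_{kj}a_{li})\big(x(k)w(l)-x(l)w(k)\big)\ge0 .
\]
Thus $P$ preserves $\le_r$, and $e_1\le_r w\le_r x\le_r e_X$ gives the first claim.

Multiplying $(Px)(i)(Pw)(j)\ge(Px)(j)(Pw)(i)$ by $b_{im'}b_{jm}\ge b_{jm'}b_{im}$ gives the second.

Since $B$ is TP2, $\sum_{m\ge k}b_{im}$ is nondecreasing in $i$. By \eqref{eq:tv}, $d(x,\cdot)$ stochastically dominates $d(w,\cdot)$, which gives the coupling. \qed

\subsection{Proof of Proposition~\ref{pr:rr}}
All information states stay in $\cS$. Suppose that $x_1\ge_r\dots\ge_r x_N$. If $m\ge K$, then $T(x_1,m)\ge_r Px_1\ge_r Px_2$. If $m<K$, then $T(x_1,m)\le_r Px_N$. In both cases the next list is again in decreasing order. \qed

\subsection{Proof of Proposition~\ref{pr:age}}
Let $w=P^jw_0$, where $w_0$ is low of age $0$. Any low state of greater age, including $\pi$, can be written as $P^{j+1}z$ with $z\in\cS$. Assumption 2.2 gives $w_0\le_r Pz$. Applying $P^j$ proves the first claim.

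If $Px\le_r x$, then $P^{k+1}x\le_r P^kx$ for all $k$. Since $P^kx\to\pi$ and the order is closed, the second claim follows. \qed

\subsection{Proof of Proposition~\ref{pr:cone}}
Consider the following Markov chain on $\cS$. From $x$, draw $m\sim d(x,\cdot)$, and move to $T(x,m)$ if $m\ge K$ and to $\pi$ otherwise. Its mean after $t$ steps is $C^tx$.

Couple copies started at $w\le_r x$ as in Proposition~\ref{pr:order}, with observations $m\le m'$. The next states are ordered if $m\ge K$, and equal if $m'<K$. If $m<K\le m'$, they are ordered because $T(x,m')$ is high and hence $\ge_r\pi$. So the copies remain ordered, and $R'C^t(x-w)\ge0$ for all $t$.

If $v\ge_s0$, then $Pv=\sum_av[a](A_a-A_{a-1})$ is a nonnegative combination of differences of this kind. \qed

\subsection{Proof of Proposition~\ref{pr:tail}}
We use the classical decomposition of a monotone function into threshold functions, together with the Fr\'echet bound for two events. Put $p_b=x[b]$ and
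\[
v^b(i)=x(i)\big(1_{\{i\ge b\}}-p_b\big),\qquad 2\le b\le X .
\]
Then $v=\sum_bc_bv^b$, where $c_b=v(b)/x(b)-v(b-1)/x(b-1)\ge0$. Define
\[
\psi(p,r)=\min\{p,r\}-pr=\min\{p(1-r),(1-p)r\}.
\]
We have $\|v^b\|=p_b(1-p_b)$ and
\[
v^b[a]=\psi(p_a,p_b)\ge\min\{p_a,1-p_a\}\,\|v^b\|\ge\|v^b\|\min_ix(i).
\]
Summing over $b$ with weights $c_b$ and using the triangle inequality proves part 1.

For part 2, all entries of $P^k$ are at least $\alpha$. So
\[
\tilde P=(P^k-\alpha\pi\one')/(1-\alpha)
\]
is column-stochastic and fixes $\pi$, and $P^kv=(1-\alpha)\tilde Pv$. Put $\tilde p_a=(\tilde Px)[a]$. Then $|\tilde p_a-p_a|\le2\|x-\pi\|\le\alpha^2/2$. Since $p_a$ and $1-p_a$ are at least $\alpha$,
\[
\tilde p_a\le(1+\alpha/2)p_a,\qquad 1-\tilde p_a\le(1+\alpha/2)(1-p_a).
\]
Let $s$ have law $x$, and let $\tilde s$ be obtained from $s$ by one step of $\tilde P$. Then
\[
(\tilde Pv^b)[a]=\Pr(s\ge b,\ \tilde s\ge a)-p_b\tilde p_a\le\psi(\tilde p_a,p_b)\le(1+\alpha/2)\,v^b[a].
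\]
Hence $(P^kv)[a]\le(1-\alpha)(1+\alpha/2)v[a]\le(1-\alpha/2)v[a]$. Part 2 now follows from part 1. \qed

\section{Proof of Lemmas~\ref{lem:V} and~\ref{lem:delay}}\label{ap:bounds}

\subsection{Proof of Lemma~\ref{lem:V}}
We follow the argument of~\cite{Lovejoy}. Suppose that, for each action, the one-slot reward is nondecreasing in $x^{(1)}$ with respect to $\le_r$. Then so is the optimal value, by induction on the horizon. Indeed, under any fixed action, Proposition~\ref{pr:order} couples the next information states of project 1 in the same order, with those of the other projects equal. The same holds with ``nonincreasing'' in place of ``nondecreasing''.

The reward $R'x^{(n)}$ of action $n$ is nondecreasing in $x^{(1)}$. This gives the lower bound.

The modified reward $R'x^{(n)}-R'x^{(1)}$ is nonincreasing in $x^{(1)}$ for every $n$, including $n=1$. Under any policy $\EE x_t^{(1)}=P^tx_0^{(1)}$, so its optimal value is $V_h-\sum_{t<h}\beta^tR'P^tx_0^{(1)}$. This gives the upper bound. \qed

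\subsection{Proof of Lemma~\ref{lem:delay}}
Put $\Delta=v-P^kv$. By Propositions~\ref{pr:age} and~\ref{pr:cone}, $P^kv\in\cK$. Therefore
\[
U_h(v)-\beta^kU_{h-k}(P^kv)\ge U_h(\Delta).
\]
Apply Proposition~\ref{pr:tail} with base vector $\pi$ in case (C1) and $x$ in case (C2). Its hypotheses hold by \eqref{eq:cons}, and it gives
\[
R'\Delta\ge\alpha^2\|v\|/2\ge3\varepsilon\|v\|.
\]
It therefore suffices to show that
\begin{equation}\label{eq:rest}
U_h(\Delta)-R'\Delta\ge-\varepsilon\|v\| .
\end{equation}
This is immediate if $\Delta\in\cK$.

\emph{Case 1: (C1) holds.} Then $\Delta=x-P^kx\in\cK$, by Propositions~\ref{pr:age} and~\ref{pr:cone}.

\emph{Case 2: (C2) holds and $w$ has positive age.} Write $x=Px^\circ$ and $w=Pw^\circ$, where $x^\circ\ge_r w^\circ$ are low. The age of $x^\circ$ is at least $N-2\ge1$. So its entries are at least $\alpha$, and $\|x^\circ-\pi\|\le\alpha^2/4$. With $v^\circ=x^\circ-w^\circ$, Proposition~\ref{pr:tail} gives $v^\circ-P^kv^\circ\ge_s0$. By Proposition~\ref{pr:cone}, $\Delta=P(v^\circ-P^kv^\circ)\in\cK$.

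\emph{Case 3: (C2) holds and $w$ has age $0$.} Write
\[
\Delta=(P^kw-w)-(P^kx-x).
\]
The first difference is in $\cK$. Proposition~\ref{pr:age} gives $P^{N-2}w\le_r x\le_r P^kx\le_r\pi$. By \eqref{eq:tv},
\[
\|P^kx-x\|\le\|\pi-x\|\le\|\pi-P^{N-2}w\|\le\rho^{N-2}\big(\|\pi-x\|+\|v\|\big).
\]
Since $\rho^{N-2}\le1/2$, it follows that $\|P^kx-x\|\le2\rho^{N-2}\|v\|$. By \eqref{eq:C},
\[
U_h(\Delta)-R'\Delta\ge-\sum_{t\ge1}\rho^t\|P^kx-x\|\ge-\frac{2\rho^{N-1}}{1-\rho}\|v\|\ge-\varepsilon\|v\| .
\]
This proves \eqref{eq:rest} in all cases. \qed

\section{Proof of Theorem~\ref{th:false}}\label{ap:false}

\subsection{Part 1}
Fix $c'\in(c,1)$, and define $r\in(0,1)$ by $r=c'\beta(1-r)/2$. For small $\eta>0$, let $K=2$, $R=(0,r,1)'$ and
\[
A_1=(4\eta,\,1-5\eta,\,\eta)',\qquad A_2=A_3=(\eta,\,\tfrac12-\eta,\,\tfrac12)',\qquad b_{i2}=1-b_{i1}=i\sqrt\eta .
\]
Both matrices are TP2, and observation 2 is favorable.

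Take $\cS=\{x:x\ge_r A_1\}$. For $x\in\cS$ we have $x(1)\le4\eta$ and $Px=A_2+x(1)(A_1-A_2)$. So the ratios $(Px)(i+1)/(Px)(i)$ agree with those of $A_2$ up to a factor $1+O(\eta)$, uniformly on $\cS$. Observation 1 multiplies these ratios by $1-\sqrt\eta+O(\eta)$. Observation 2 multiplies them by at least $3/2$. Hence, for small $\eta$,
\[
A_1\le_r T(x,1)\le_r Pz\le_r T(x,2)\qquad(x,z\in\cS).
\]
This shows that $\cS$ is closed under the filter, and it gives Assumptions 1.3 and~\ref{as:2}.

Next, $P(e_3-e_2)=0$ and $P^t(e_2-e_1)=(3\eta)^{t-1}(A_2-A_1)$ for $t\ge1$. Thus
\[
\sum_{t\ge1}\beta^tR'P^t(e_2-e_1)\longrightarrow\beta(1-r)/2=r/c'\qquad(\eta\to0).
\]
So Assumption 1.5 holds with the factor $c$ when $\eta$ is small.

Start one project at $x=(A_1-\eta e_1)/(1-\eta)$ and the others at $w=A_1$. Then $A_1\le_r x\le_r A_3$, and $x-w=\eta v$ with $v=x-e_1$. By Proposition~\ref{pr:rr}, the myopic policy earns $W_h(x,w,\dots,w)$. Another policy earns $W_h(w,x,w,\dots,w)$. The first value minus the second is
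\[
\eta\big[W_h(v,w,\dots,w)-W_h(w,v,w,\dots,w)\big].
\]
As $\eta\to0$, we have $G\to0$, $v\to e_2-e_1$, $Pv\to(e_3-e_2)/2$ and $P^2v\to0$. In the limit the round robin changes project in every slot. The bracket therefore tends to $r-\beta(1-r)/2<0$.

For $N\ge h$ the bracket does not depend on $N$, so one value of $\eta$ serves for all $N$. The conclusion also holds for $h=\infty$ and $\beta<1$, since the slots from $k$ onward contribute $O(\beta^k)$ to the bracket, uniformly in $\eta$ and $N$. \qed

\subsection{Part 2}
Let $r$ be a large integer, and put
\[
q=r^{-3},\qquad p=(1-q)/2,\qquad k=r^4,\qquad h=r^6 .
\]
Let $\Lambda$ be the birth--death generator with rate $1/k$ in each direction between states 1 and 2, rate $\eta q$ from 2 to 3, and rate $\eta p$ from 3 to 2. Put $A=e^\Lambda$. For $\eta>0$ this matrix is positive, with $\pi=(p,p,q)'$. It is TP2, being the limit of the products $(E+\Lambda/n)^n$, whose factors are TP2 for large $n$.

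Let $R=(0,0,1)'$. The observation is 1 in state 1 and is 2 otherwise. Then $T(x,1)=e_1$ and observation 2 is favorable. So Assumptions 1.1--1.3, 2.1 and 2.2 hold with $K=2$ and $\cS=\Pi(3)$. By Proposition~\ref{pr:rr}, the myopic policy started in equilibrium is the round robin.

We compare it with a second policy below. For $N\ge h$, the expected rewards of both policies are independent of $N$ and continuous in $\eta\ge0$. It therefore suffices to compare them at $\eta=0$, with all initial laws $(p,p,q)'$. A project is then either always or never in state 3.

Let $\nu$ be the number of projects tried by the round robin in $h$ slots. No project is revisited, since $N\ge h$. The first observation of a new project is 1 with probability $p\le1/2$. After an observation 2, the next observation is 1 with probability at most $1/k$. Hence
\[
\EE\nu\le1+\tfrac12\EE\nu+h/k,\qquad\text{so}\qquad \EE\nu\le2(1+r^2).
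\]
Each new project is in state 3 with probability $q$, independently of the past. The round robin therefore earns at most $2q(1+r^2)h$, which is $o(h)$ as $r\to\infty$.

The second policy cycles $r$ times through $k$ fixed projects, one slot each. It then stays with a project that never gave observation 1, if there is one. A project in state 3 passes every round. Any other project passes each round with conditional probability at most $(1+e^{-2})/2<0.6$. The chosen project is thus in state 3 with probability at least $1-(1-q)^k-k(0.6)^r$. The policy earns at least
\[
(1-1/r)\big(1-e^{-r}-r^4(0.6)^r\big)h=(1-o(1))h .
\]
Choosing $r$ large and then $\eta>0$ small completes the proof. \qed

\end{document}
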